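# Decompose-then-optimize: convergence on Lipschitz decompositions and the penalty needed for scalable outer iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocquet, Gander and Vieira obtained a domain decomposition method for elliptic optimal control by applying an augmented Lagrangian algorithm to the interface jumps of the state. For two subdomains, they proved that the limit is optimal provided the iterates converge. We prove that the iterates converge for every decomposition of a bounded Lipschitz domain into Lipschitz subdomains, if the inner residuals are measured in the energy norm. Cross points, floating subdomains, convex control constraints and finite elements are allowed. With exact inner solves the convergence is geometric, however each interface chooses between updating its multiplier and increasing its penalty. For unconstrained controls, exact inner solves, interfaces with spacing $H$ and quasi-uniform meshes of size $h$, the worst-case number of outer iterations stays bounded if and only if the common initial penalty is at least of order $h+\ell+\ell^2/H$. Here $\ell=\min\{1,\alpha^{1/4}\}$ and $\alpha$ is the control cost. In the original two-subdomain setting, we also characterize the geometries for which the original, weaker inner test guarantees convergence of states and controls.

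**Key words.** Domain decomposition, optimal control, augmented Lagrangian, scalability

**MSC codes.** 49M27, 65N55, 65K10

## 1. Introduction

A PDE constrained problem

$$\min_{y,u}\ \mathcal J(y,u)\quad\text{s.t.}\quad g(y,u)=0$$

can be treated by domain decomposition (DD) in two ways. One can split its optimality system (*optimize-then-decompose*). One can also split the problem itself and hand the resulting continuity constraints to an optimization algorithm (*decompose-then-optimize*).

The first approach has a quantitative theory, including uniform rates for overlapping Schwarz methods [10] and polylogarithmic bounds for BDDC [17]. For BDDC with control constraints, a convergence theory is reported as open in [1].

The second approach appears in [4, 11]. Cocquet, Gander and Vieira [6] developed it into a design principle, which was taken up for the Poisson problem in [5] and for parabolic control in [9]. In their algorithm, each interface either updates its multiplier or increases its penalty at each step. Their main result [6, Propositions 3.5 and 3.6] concerns two subdomains that meet the outer boundary: *if* the iterates converge, the limit is optimal. They indicate an extension to strips, compute a convergence factor for two half-planes, and observe iteration counts that hardly depend on the mesh size or the number of subdomains.

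The method of multipliers [12, 19] converges on convex problems under mild assumptions when the whole multiplier is updated at every step [20]. Its error propagator for quadratic problems is classical [8, Chapter I]. The algorithm of [6] updates only part of the multiplier while changing the penalty elsewhere. Separate penalties go back to [19], and blockwise rules are analyzed in [7] for bounded iterates in finite dimensions. Safeguarded methods in Banach spaces are studied in [15]. These works do not determine how a rate depends on a decomposition.

Our goal is to remove the convergence hypothesis of [6] and to decide when the method is scalable. We prove three results.

1. With an energy-norm inner test, the algorithm converges on every Lipschitz decomposition, also with control constraints. An explicit error bound holds for every sequence of interface decisions (Theorem 3.3 and Corollary 3.4).
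2. For unconstrained controls, the rate is governed by a constant $\kappa\asymp h+\ell+\ell^2/H$ when the interfaces have spacing $H$ and the mesh is quasi-uniform (Theorem 3.1). With exact solves and a common initial penalty $\rho$, the worst-case iteration count is bounded exactly when $\kappa/\rho$ is (Theorem 3.5). For fixed $\rho$ and $\alpha$, the mesh independence observed in [6] therefore holds, but independence of the number of subdomains fails.
3. In the two-subdomain setting of [6], the original inner test guarantees convergence of states and controls if and only if a trace condition holds. It holds for strips and fails for an interface with a corner (Theorem 3.7 and Remark 3.8).

As in [6], we count outer iterations and do not estimate the cost of the inner problems.

Section 2 states the method and Section 3 analyzes it. Section 4 gives explicit bounds for strips, and Section 5 concludes. The trace and finite element estimates are proved in Appendices A and B.

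**Notations.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and add a subscript for other sets. Volume or surface measure is denoted by $|\cdot|$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\Omega$, on $K$ and $r_0$ in (3.3)–(3.4), on the Lipschitz constants of the subdomains, and on the mesh regularity and polynomial degree. They do not otherwise depend on $h$, $H$, $\alpha$ or the number of subdomains.

## 2. The decompose-then-optimize method on a general decomposition

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. We consider

$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2+\Psi(u)\quad\text{s.t.}\quad-\Delta y=f+u,\quad y|_{\partial\Omega}=0. \tag{2.1}$$

The function $\Psi$ is proper, convex and lower semicontinuous on the control space. It can encode bounds or an $L^1$ cost. The problem of [6] has $\Psi=0$.

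Let $\Omega_1,\dots,\Omega_J$, $J\ge2$, be disjoint Lipschitz subdomains whose closures cover $\overline\Omega$. The interfaces are the sets $\Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j\cap\Omega$, $i<j$, of positive surface measure. Up to null sets, they partition $\Gamma=\Omega\setminus\bigcup_j\Omega_j$. On $\Gamma_{ij}$, let $n$ point out of $\Omega_i$ and put $[w]=w_i-w_j$.

We treat two settings together. In both, the states belong to $W=\prod_jW_j$ and the controls to $U$.

- **Continuous setting ($h=0$).** The space $W_j$ is the closure of $C_c^\infty(\Omega)|_{\Omega_j}$ in $H^1(\Omega_j)$, and $U=L^2(\Omega)$.
- **Finite elements ($h>0$).** The subdomains are resolved by a conforming, shape-regular, quasi-uniform mesh of simplices or boxes of maximal diameter $h$. The space $W_j$ consists of the Lagrange finite element functions of a fixed degree on $\Omega_j$ that vanish on faces in $\partial\Omega$, and $U=W$.

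Then $V=\{w\in W:[w]=0\}$ is $H_0^1(\Omega)$ or its finite element subspace. Give $\mathcal V_\cap=\{[w]:w\in W\}$ the quotient norm, and let $Z$ be its closure in $L^2(\Gamma)$. In the two-subdomain setting of [6], $\mathcal V_\cap=H^{1/2}_{00}(\Gamma)$.

With $a(y,w)=\sum_j\int_{\Omega_j}\nabla y_j\cdot\nabla w_j$ and an interface flux $g\in\mathcal V_\cap^*$, the decomposed constraints are

$$a(y,w)=(f+u,w)+\langle g,[w]\rangle\quad\forall w\in W,\qquad[y]=0. \tag{2.2}$$

Define $S:L^2(\Omega)\to V$ and $D:\mathcal V_\cap\to W$ by

$$a(S\xi,v)=(\xi,v),\qquad a(D\phi,v)=0\quad\forall v\in V,\qquad[D\phi]=\phi .$$

The first equation in (2.2) holds for some $g$ exactly when it holds for all $w\in V$, that is, when

$$y=S(f+u)+D\phi,\qquad\phi=[y]. \tag{2.3}$$

We therefore analyze the method in the variables $x=(u,\phi)$. They are equivalent to the variables $(u,g)$ of [6] when the local Neumann problems are uniquely solvable, and they remain valid for floating subdomains.

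By Theorem 3.1 below, $D$ extends to a bounded operator $Z\to L^2(\Omega)$. For $x\in U\times Z$, let $\mathcal J(x)$ be the cost in (2.1) with the state (2.3). The augmented functional at step $k$ is

$$\mathcal J_k(x)=\mathcal J(x)+(\lambda^k,\phi)_\Gamma+\tfrac12|\phi|_{\rho^k}^2,\qquad|\phi|_\rho^2=\int_\Gamma\rho\,\phi^2,$$

and the energy norm is

$$\|(w,\psi)\|_\rho^2=\|Sw+D\psi\|^2+\alpha\|w\|^2+|\psi|_\rho^2 .$$

It measures the state, the control and the jump in $L^2$.

**Algorithm 2.1.** Choose $\tau>1$, $\lambda^0\in L^2(\Gamma)$ and $\rho^0>0$, with $\rho^0$ constant on each interface. For $k=0,1,\dots$:

1. Given $\omega_k\ge0$, find $x^k=(u^k,\phi^k)\in U\times Z$, with state $y^k$, such that
$$\mathcal J_k(x)\ge\mathcal J_k(x^k)-\omega_k\|x-x^k\|_{\rho^0}\qquad\forall x\in U\times Z. \tag{2.4}$$
2. Choose a union $E_k$ of interfaces, put $F_k=\Gamma\setminus E_k$, and set
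$$(\lambda^{k+1},\rho^{k+1})=\begin{cases}(\lambda^k+\rho^k\phi^k,\ \rho^k)&\text{on }E_k,\\(\lambda^k,\ \tau\rho^k)&\text{on }F_k.\end{cases} \tag{2.5}$$

We call the choice made in [6] **rule (R)**. It starts from $\rho^0>1$ and $\omega^0_{ij},\eta^0_{ij}\in(0,1)$, and uses $\omega_k=\max\omega^k_{ij}$. It puts $\Gamma_{ij}$ into $E_k$ exactly when $\|\phi^k\|^2_{\Gamma_{ij}}\le\eta^k_{ij}$, and sets

$$(\omega_{ij}^{k+1},\eta_{ij}^{k+1})=\begin{cases}\big(\omega^k_{ij}/\rho^k_{ij},\ \omega^k_{ij}(\rho^k_{ij})^{-1/2}\big)&\text{on }E_k,\\\big(1/\rho^{k+1}_{ij},\ (\rho^{k+1}_{ij})^{-1/2}\big)&\text{on }F_k.\end{cases}$$

We omit the termination test and study the infinite sequence.

**Remark 2.1.** For $\Psi=0$, (2.4) says that $\mathcal J_k'(x^k)$ has dual energy norm at most $\omega_k$. In [6], this derivative is measured in the dual of $\mathcal U=L^2(\Omega)\times\mathcal V_\cap^*$, the space of the pairs $(u,g)$. For $h=0$ that test is weaker. We return to it in Section 3.4.

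## 3. Convergence analysis

The analysis rests on the least cost of producing a given jump $\phi$. The operator $S$ is self-adjoint, and $w=-(\alpha+S^2)^{-1}SD\phi$ lies in $V\subset U$. This $w$ is thus the minimizer in

$$\min_{w\in U}\big(\|Sw+D\phi\|^2+\alpha\|w\|^2\big)=\big(D\phi,(I+\alpha^{-1}S^2)^{-1}D\phi\big). \tag{3.1}$$

The best constant for bounding (3.1) by a multiple of $\|\phi\|_\Gamma^2$ is

$$\kappa_\alpha=\sup_{0\ne\phi\in\mathcal V_\cap}\ \sup_{0\ne\xi\in L^2(\Omega)}\frac{(D\phi,\xi)^2}{\|\phi\|_\Gamma^2\,(\|\xi\|^2+\alpha^{-1}\|S\xi\|^2)}. \tag{3.2}$$

We allow $\alpha=\infty$ in (3.2), so that $\kappa_\alpha\le\kappa_\infty=\|D\|^2$. **Put $\kappa=\kappa_\alpha$ if $\Psi=0$, and $\kappa=\kappa_\infty$ otherwise.**

Let $0<H\le1$ and $h\le H$. We say that the interfaces have *spacing $H$* if

$$|\Gamma\cap B(x,r)|\le Kr^{d-1}\qquad(x\in\mathbb R^d,\ 0<r\le H), \tag{3.3}$$

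and if, for some ball $B(x_0,3r_0)\subset\Omega$ with $0<r_0\le1$,

$$|\Gamma\cap B(x_0,r)|\ge K^{-1}r^{d-1}(1+r/H)\qquad(0<r\le r_0). \tag{3.4}$$

Decompositions of a box into slabs of width $H$, or into cubes of side $H$, satisfy both conditions with $K$ and $r_0$ independent of $H$. The following theorem is proved in the appendices.

**Theorem 3.1.** *For every Lipschitz decomposition, $\kappa_\infty<\infty$. If $h=0$, then $Z=L^2(\Gamma)$ and $D^*\xi=-\partial_nS\xi$. For $h\ge0$, $0<\alpha\le\infty$ and $\ell=\min\{1,\alpha^{1/4}\}$, condition (3.3) implies*

$$\kappa_\alpha\lesssim h+\ell+\ell^2/H .$$

*If (3.4) also holds, then $\kappa_\alpha\asymp h+\ell+\ell^2/H$.*

### 3.1. Solvability of the subproblems

Let $\Phi(\phi)=\min_u\mathcal J(u,\phi)$. Denote the unique minimizer by $u(\phi)$ and its state by $y(\phi)$. Put

$$L_k(\phi)=\min_u\mathcal J_k(u,\phi)=\Phi(\phi)+(\lambda^k,\phi)_\Gamma+\tfrac12|\phi|^2_{\rho^k}.$$

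**Lemma 3.2.** *The function $\Phi$ is convex and $C^1$ on $Z$, with $\nabla\Phi(\phi)=D^*(y(\phi)-y_d)$ and*

$$0\le\Phi(\phi+\psi)-\Phi(\phi)-(\nabla\Phi(\phi),\psi)_\Gamma\le\tfrac\kappa2\|\psi\|_\Gamma^2. \tag{3.5}$$

*The functional $\mathcal J_k$ has a unique minimizer $\bar x^k=(\bar u^k,\bar\phi^k)$ in $U\times Z$, and (2.4) implies $\|x^k-\bar x^k\|_{\rho^k}\le\omega_k$. If $\omega_k>0$, then (2.4) can be met with $y^k\in W$.*

*Proof.* Partial minimization preserves convexity. For $\psi\in Z$, let $w_\psi$ be the minimizer in (3.1) for the jump $\psi$ if $\Psi=0$, and let $w_\psi=0$ otherwise. In both cases,

$$\|Sw_\psi+D\psi\|^2+\alpha\|w_\psi\|^2\le\kappa\|\psi\|_\Gamma^2. \tag{3.6}$$

Expand $\mathcal J(u(\phi)+w_\psi,\phi+\psi)$, using the optimality of $u(\phi)$ when $\Psi=0$. This gives

$$\Phi(\phi+\psi)\le\Phi(\phi)+(D^*(y(\phi)-y_d),\psi)_\Gamma+\tfrac\kappa2\|\psi\|^2_\Gamma .$$

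A convex function with such an upper bound at every point is differentiable, with the indicated gradient, and that gradient is $\kappa$-Lipschitz. This proves (3.5).

The functional $\mathcal J_k$ is proper, lower semicontinuous and $1$-strongly convex in the complete norm $\|\cdot\|_{\rho^k}$. It therefore has a unique minimizer, and

$$\mathcal J_k(x)\ge\mathcal J_k(\bar x^k)+\tfrac12\|x-\bar x^k\|^2_{\rho^k}. \tag{3.7}$$

By (2.4), $x^k$ minimizes the $1$-strongly convex functional $\mathcal J_k+\omega_k\|\cdot-x^k\|_{\rho^0}$. Adding the analogue of (3.7) for this functional to (3.7) gives

$$\|x^k-\bar x^k\|^2_{\rho^k}\le\omega_k\|x^k-\bar x^k\|_{\rho^0}\le\omega_k\|x^k-\bar x^k\|_{\rho^k}.$$

Finally, $\nabla L_k$ is continuous and vanishes at $\bar\phi^k$. If $\omega_k>0$, density provides $\phi\in\mathcal V_\cap$ with $\|\nabla L_k(\phi)\|_\Gamma\le\omega_k\sqrt{\min\rho^0}$. By convexity of $L_k$, the point $(u(\phi),\phi)$ satisfies (2.4). ∎

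### 3.2. Convergence of the augmented Lagrangian

The solution of (2.1), or of its discretization, is $x^*=(u^*,0)$ with $u^*=u(0)$ and $y^*=y(0)$. Its multiplier is $\lambda^*=-\nabla\Phi(0)$. For $h=0$ this is $-\partial_np^*$, where $p^*=S(y_d-y^*)$ is the adjoint state.

Let $\Pi$ be the orthogonal projection of $L^2(\Gamma)$ onto $Z$, and put

$$\underline\rho=\min\rho^0,\qquad q=\frac{\kappa+\underline\rho/\tau}{\kappa+\underline\rho}<1 .$$

**Theorem 3.3.** *For every Lipschitz decomposition and every choice of the sets $E_k$, the iterates of Algorithm 2.1 satisfy*

$$\|x^k-x^*\|_{\rho^k}\le\omega_k+\Big(\frac{q^k}{\underline\rho}\|\lambda^0-\lambda^*\|_\Gamma^2+\sum_{m<k}q^{k-1-m}\omega_m^2\Big)^{1/2}, \tag{3.8}$$

$$\|\Pi(\lambda^k+\rho^k\phi^k)-\lambda^*\|_\Gamma\le\sqrt\kappa\,\|x^k-x^*\|_{\rho^k}+\omega_k\sqrt{\kappa+\max\rho^0}. \tag{3.9}$$

*Both errors tend to zero if $\omega_k\to0$. They do so geometrically if $\omega_k$ does.*

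*Proof.* We use the dual gap, as is customary for multiplier methods:

$$G_k=2\big(\Phi(0)-\min L_k\big)=2\big(\mathcal J_k(x^*)-\mathcal J_k(\bar x^k)\big).$$

The point is that both branches of (2.5) reduce this same quantity, interface by interface, up to the inner error.

*Step 1: bounds for the gap.* By (3.5), for all $\psi\in Z$,

$$|\psi-\bar\phi^k|^2_{\rho^k}\le2\big(L_k(\psi)-\min L_k\big)\le(1+\kappa/\underline\rho)\,|\psi-\bar\phi^k|^2_{\rho^k}. \tag{3.10}$$

Taking $\psi=0$ gives $G_k\le(1+\kappa/\underline\rho)|\bar\phi^k|^2_{\rho^k}$. Also,

$$L_0(\psi)\ge\Phi(0)+(\lambda^0-\lambda^*,\psi)_\Gamma+\tfrac12\underline\rho\|\psi\|^2_\Gamma,$$

so $G_0\le\|\lambda^0-\lambda^*\|_\Gamma^2/\underline\rho$.

*Step 2: one iteration.* By (2.5) and (3.10),

$$2\big(L_{k+1}(\psi)-\min L_k\big)\ge\int_{E_k}\rho^k\big((\psi-\bar\phi^k)^2+2\phi^k\psi\big)+\int_{F_k}\rho^k\big((\psi-\bar\phi^k)^2+(\tau-1)\psi^2\big).$$

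For real $s,b,c$, minimization in $s$ shows that

$$(s-b)^2+2cs\ge b^2-(c-b)^2,\qquad(s-b)^2+(\tau-1)s^2\ge(1-\tau^{-1})b^2 .$$

Apply these inequalities pointwise and minimize over $\psi$. With Lemma 3.2 and Step 1, we get

$$G_k-G_{k+1}\ge(1-\tau^{-1})|\bar\phi^k|^2_{\rho^k}-|\phi^k-\bar\phi^k|^2_{\rho^k}\ge(1-q)G_k-\omega_k^2,$$

that is,

$$G_{k+1}\le qG_k+\omega_k^2. \tag{3.11}$$

By (3.7) and Lemma 3.2, $\|x^k-x^*\|_{\rho^k}\le\omega_k+\sqrt{G_k}$. Iterating (3.11) proves (3.8).

*Step 3: multipliers.* Fix $\psi\in Z$. In the direction $(w_\psi,\psi)$, the derivative of $\mathcal J_k$ at $x^k$ has modulus at most $\omega_k\|(w_\psi,\psi)\|_{\rho^0}$. The derivative of $\mathcal J+(\lambda^*,\phi)_\Gamma$ in this direction vanishes at its minimizer $x^*$. The difference of the two derivatives is

$$(y^k-y^*,Sw_\psi+D\psi)+\alpha(u^k-u^*,w_\psi)+(\lambda^k+\rho^k\phi^k-\lambda^*,\psi)_\Gamma .$$

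The Cauchy–Schwarz inequality and (3.6) give (3.9). ∎

**Corollary 3.4.** *Algorithm 2.1 with rule (R) satisfies $\|x^k-x^*\|_{\rho^k}\to0$. If $h=0$, then also $\lambda^k\to\lambda^*$ strongly in $L^2(\Gamma)$. If $h>0$ and $\Psi=0$, then $x^k\to x^*$ also when the inner gradient is measured in any other fixed norm.*

*Proof.* A multiplier update divides $\omega_{ij}^k$ by at least $\underline\rho>1$. The $m$-th penalty increase resets it to $\tau^{-m}/\rho^0_{ij}$. Hence $\omega_k\to0$, and Theorem 3.3 applies. For $h>0$, a change of norm only multiplies the tolerances by a constant.

For large $k$ we have $|\phi^k|_{\rho^k}\le1$. If then $\Gamma_{ij}\subset F_{k-1}$, it follows that

$$\|\phi^k\|^2_{\Gamma_{ij}}\le1/\rho^k_{ij}\le\eta^k_{ij},$$

so $\Gamma_{ij}\subset E_k$. Thus every multiplier is eventually updated at least every second step. For $h=0$ we have $\Pi=I$, and (3.9) gives $\lambda^k\to\lambda^*$. ∎

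### 3.3. Convergence factor and scalability

**Theorem 3.5.** *Let $\Psi=0$, let the inner problems be solved exactly, and let $\rho^0\equiv\rho$.*

*(i) If $E_k=\Gamma$ for all $k$, the error $e^k=\Pi\lambda^k-\lambda^*$ is propagated by a self-adjoint operator of norm exactly $\kappa/(\kappa+\rho)$.*

*(ii) Fix any rule for choosing $E_k$. Let $N$ be the supremum over $\lambda^0$ of the first index $k$ with $\|x^k-x^*\|_{\rho^k}\le\frac13\|x^0-x^*\|_{\rho^0}$. With $c_\tau=\min\{1,(\sqrt\tau-1)^2/4\}$,*

$$\log_\tau\frac{c_\tau\kappa}{\rho}\le N\le1+\frac{\tau\ln9}{\tau-1}\Big(1+\frac\kappa\rho\Big). \tag{3.12}$$

*For fixed $\tau$ and a family of decompositions with spacing $H$ and uniform constants, $N$ is therefore bounded if and only if $(h+\ell+\ell^2/H)/\rho$ is bounded.*

*Proof.* By (3.1), $\Phi$ is quadratic with Hessian $T=D^*(I+\alpha^{-1}S^2)^{-1}D\ge0$, and $\|T\|=\kappa$.

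Part (i) is the classical computation of [8]. We have $(T+\rho)\phi^k=-e^k$, and hence $e^{k+1}=T(T+\rho)^{-1}e^k$.

For (ii), inequality (3.7) is now an equality, so

$$\|x^k-x^*\|^2_{\rho^k}=G_k=\max_{\psi\in Z}\big(-2(e^k,\psi)_\Gamma-(T\psi,\psi)_\Gamma-|\psi|^2_{\rho^k}\big)\ge\frac{\|e^k\|_\Gamma^2}{\kappa+\rho\tau^k}. \tag{3.13}$$

The upper bound in (3.12) follows from $G_k\le q^kG_0\le\exp(-k(1-q))G_0$.

For the lower bound, choose $e^0\in Z$ with $\|e^0\|_\Gamma=1$ and

$$G_0=(e^0,(T+\rho)^{-1}e^0)_\Gamma\le1/\kappa .$$

This is possible because the infimum over unit vectors is $1/(\kappa+\rho)$. Since $|\phi^m|^2_{\rho^m}\le G_m\le G_0$,

$$\|e^{m+1}-e^m\|_\Gamma\le\|\rho^m\phi^m\|_\Gamma\le(\rho\tau^m/\kappa)^{1/2}.$$

If $\rho\tau^k\le c_\tau\kappa$, these increments sum to at most $1/2$ over $m<k$. Then $\|e^k\|_\Gamma\ge1/2$, and (3.13) yields $G_k\ge1/(8\kappa)>G_0/9$. This proves (3.12). The last statement follows from Theorem 3.1. ∎

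**Remark 3.6** (A robust choice). For any $\Psi$, take $\lambda^0=0$ and $\rho^0\ge\kappa$. Definition (3.2), together with $\alpha u^*=S(y_d-y^*)$ when $\Psi=0$, gives

$$\|\lambda^*\|_\Gamma^2\le\kappa\big(\|y^*-y_d\|^2+\alpha\|u^*\|^2\big).$$

With exact solves, (3.8) becomes

$$\|x^k-x^*\|^2_{\rho^k}\le\Big(\frac{\tau+1}{2\tau}\Big)^k\big(\|y^*-y_d\|^2+\alpha\|u^*\|^2\big).$$

Under (3.3), a penalty $\rho^0\ge C/H$ thus gives a rate independent of $h$, $J$, $\alpha$ and the control constraints.

### 3.4. The original inner test

Let $h=0$ and $\Psi=0$. In this subsection we make two assumptions, both of which hold in the two-subdomain setting of [6]:

- each $\partial\Omega_j\cap\partial\Omega$ has positive measure;
- multiplication by the indicator function of an interface maps $\mathcal V_\cap$ into itself.

By the first, $(u,g)\mapsto(u,\phi)$ is an affine isomorphism, and we identify $\mathcal U$ with $L^2(\Omega)\times\mathcal V_\cap$. By the second and the closed graph theorem, $\mathcal V_\cap$ and its dual are direct sums over the interfaces. In the proof we use the equivalent sum norms.

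An *original run* uses rule (R), a multiplier $\lambda^0\in\mathcal V_\cap^*$, iterates in $\mathcal U$, and the test $\|\mathcal J_k'(x^k)\|_{\mathcal U^*}\le\omega_k$ in place of (2.4). The relevant trace condition is

$$\partial_nS\xi\in\mathcal V_\cap\qquad\text{for all }\xi\in L^2(\Omega). \tag{3.14}$$

**Theorem 3.7.** *Under the assumptions of this subsection, the following statements hold.*

*(i) If (3.14) holds, every original run satisfies $(y^k,u^k)\to(y^*,u^*)$ in $L^2(\Omega)^2$.*

*(ii) If (3.14) holds and $\lambda^0\in\mathcal V_\cap$, the exact iterates lie in $\mathcal U$ and converge geometrically to $x^*$ in $\mathcal U$.*

*(iii) If (3.14) fails, then for every $\lambda^0\in L^2(\Gamma)$ there is an original run with $\|y^k\|\to\infty$.*

*Proof.* Constants in this proof may depend on the decomposition and the parameters. By the closed graph theorem and duality, (3.14) is equivalent to boundedness of $D^*:L^2(\Omega)\to\mathcal V_\cap$, and also to

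$$\|D\zeta\|\le C\|\zeta\|_{\mathcal V_\cap^*}\qquad\forall\zeta\in L^2(\Gamma). \tag{3.15}$$

The components of $\mathcal J_k'(x^k)$ are

$$r^k=\alpha u^k+S(y^k-y_d),\qquad s^k=D^*(y^k-y_d)+\lambda^k+\rho^k\phi^k .$$

(i) As in Corollary 3.4, $\omega_k\to0$. Thus $r^k\to0$ in $L^2(\Omega)$ and $s^k\to0$ in $\mathcal V_\cap^*$. Put $\sigma^0=\lambda^0$ and $\sigma^{k+1}=1_{E_k}s^k+1_{F_k}\sigma^k$. Then

$$\|\sigma^{k+1}/\rho^{k+1}\|_{\mathcal V_\cap^*}\le\tau^{-1}\|\sigma^k/\rho^k\|_{\mathcal V_\cap^*}+\|s^k\|_{\mathcal V_\cap^*},$$

so $\zeta^k=(s^k-\sigma^k)/\rho^k$ tends to zero in $\mathcal V_\cap^*$.

Define $\tilde\lambda^k=\lambda^k-\sigma^k$ and $\tilde\phi^k=\phi^k-\zeta^k$. These satisfy (2.5), $\tilde\lambda^0=0$ and

$$\tilde\lambda^k+\rho^k\tilde\phi^k=-D^*(y^k-y_d).$$

By induction, $\tilde\lambda^k$, $\tilde\phi^k$ and $\zeta^k$ lie in $L^2(\Gamma)$. The augmented functional with multiplier $\tilde\lambda^k$ has gradient

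$$(r^k-SD\zeta^k,\ -D^*D\zeta^k)$$

at $(u^k,\tilde\phi^k)$. By (3.15), this tends to zero in $L^2(\Omega)\times L^2(\Gamma)$. Hence $(u^k,\tilde\phi^k)$ is a run of Algorithm 2.1 with the same sets $E_k$ and with tolerances tending to zero. Theorem 3.3 gives $u^k\to u^*$ and $y^k-D\zeta^k\to y^*$. Since $D\zeta^k\to0$, (i) follows.

(ii) Exact solves give $\rho^k\phi^k=-\lambda^k-D^*(y^k-y_d)$. By induction, $\lambda^k$ and $\phi^k$ lie in $\mathcal V_\cap$. Subtracting consecutive identities gives

$$\rho^{k+1}\phi^{k+1}=1_{F_k}\rho^k\phi^k-D^*(y^{k+1}-y^k).$$

Therefore $\|\phi^{k+1}\|_{\mathcal V_\cap}\le\tau^{-1}\|\phi^k\|_{\mathcal V_\cap}+C\|y^{k+1}-y^k\|$. The claim follows from (3.8).

(iii) Since (3.15) fails, there are $\zeta_m\in L^2(\Gamma)$ with $\zeta_m\to0$ in $\mathcal V_\cap^*$ and $\|D\zeta_m\|\to\infty$. At step $k$, let $(u_m,\phi_m)$ minimize $\mathcal J_k-(\rho^k\zeta_m,\phi)_\Gamma$ over $U\times Z$, and let $y_m$ be its state.

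The derivative of $\mathcal J_k$ at this point is $(0,\rho^k\zeta_m)$, which tends to zero in $\mathcal U^*$. The optimality conditions are

$$\alpha u_m=S(y_d-y_m),\qquad\phi_m=\zeta_m-\big(\lambda^k+D^*(y_m-y_d)\big)/\rho^k .$$

Inserting them into (2.3) gives $\|D\zeta_m\|\le C_k(1+\|y_m\|)$. For large $m$, the residual is thus smaller than $\omega_k$, while $\|y_m\|>k$. Both strict inequalities persist when $\phi_m$ is replaced by an element of $\mathcal V_\cap$ that is close enough in $L^2(\Gamma)$. Take the resulting point as $x^k$ and continue. ∎

**Remark 3.8.** The assumptions and (3.14) hold for slabs $(t_{j-1},t_j)\times\Omega'$ of a Lipschitz cylinder. Indeed, expansion in Dirichlet eigenfunctions shows that $\chi(x_1)\partial_1S\xi\in H^1_0(\Omega)$ for every $\chi\in C_c^\infty(t_0,t_J)$. Part (ii) then proves the convergence that is assumed in [6].

The restriction $\lambda^0\in\mathcal V_\cap$ in (ii) is necessary, because $s^0=0$ and $\phi^0\in\mathcal V_\cap$ imply it. For slabs it is therefore also needed in the existence statement [6, Theorem 3.1].

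Condition (3.14) fails for two plane subdomains whose polygonal interface has an interior corner. Take $p\in C_c^\infty(\Omega)$, affine near the corner, with different normal derivatives on the two edges. Then $\partial_np$ is locally a step function, which is not in $H^{1/2}$.

## 4. Explicit bounds for strips

Take $\Omega=(-1,1)\times(0,1)$ with $J\ge3$ equal vertical strips, the geometry of [6, Section 4]. Let $h=0$ and $\Psi=0$. By Theorem 3.1,

$$\kappa=\sup_{0\ne p\in H^2\cap H_0^1}\frac{\|\partial_1p\|_\Gamma^2}{\|\Delta p\|^2+\alpha^{-1}\|p\|^2}.$$

For an interval $I$ with midpoint $t$, we have $v(t)^2\le|I|^{-1}\int_Iv^2+\int_I|vv'|$. Apply this to $\partial_1p$ with $|I|=2/J$. Sine expansions give $\|\partial_1p\|\le\|\Delta p\|/(2\pi)$ and $\|\partial_1^2p\|\le\|\Delta p\|$, and hence an upper bound for $\kappa$. The function $p=\sin(\pi x_1)\sin(\pi x_2)$ gives a lower bound. The result is

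$$\frac{(J-2)\pi^2}{8\pi^4+2/\alpha}\le\kappa\le\frac J{8\pi^2}+\frac1{2\pi}.$$

For $\rho=3$, the factor $\kappa/(\kappa+\rho)$ is below $0.11$ for all $\alpha$ when $J\le16$, the range tested in [6]. It exceeds $0.81$ for $\alpha=1$ and $J=1024$. The loss of scalability is thus compatible with those experiments.

## 5. Conclusions

With the energy-norm inner test, the method of [6] converges on all Lipschitz decompositions, and no assumption on the iterates is needed. For unconstrained controls and exact solves, the penalty threshold for scalable outer iterations is $h+\ell+\ell^2/H$.

We have not determined where rule (R) lies between the two bounds in (3.12) when $\kappa/\rho$ is large. A scalable solver for the inner problems is a separate question.

## Appendix A. Proof of Theorem 3.1 in the continuous setting

Defining $D$ on $L^2(\Gamma)$ by duality follows the treatment of very weak Dirichlet problems in [2, 3]. We also need the dependence on the length scales.

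For a continuous function $G$ on $\Omega$ and $z\in\partial\Omega$, let

$$\mathcal NG(z)=\sup\{|G(x)|:x\in\Omega,\ |x-z|<2\operatorname{dist}(x,\partial\Omega)\}.$$

We use two known results for bounded Lipschitz domains.

- **Regularity theorem** ([14, 23]; see [18] for disconnected boundaries). If $v\in H^1(\Omega)$ is harmonic with trace in $H^1(\partial\Omega)$, then $\|\mathcal N(\nabla v)\|_{\partial\Omega}\le C_\Omega\|v\|_{H^1(\partial\Omega)}$.
- **Carleson's inequality** ([22, Chapter II, §2], in Lipschitz charts). If a measure $\nu$ on $\Omega$ satisfies $\nu(B(x,r))\le Mr^{d-1}$ for all balls, then $\int|G|^2d\nu\le C_\Omega M\|\mathcal NG\|^2_{\partial\Omega}$.

**Lemma A.1.** *Let $0<\delta\le1$. Let $\mu$ be surface measure on $\Gamma$, or a measure with bounded density on $\Omega$. Suppose that $\mu(B(x,r))\le Mr^{d-1}$ for all $x$ and all $r\le\delta$. Then $p=S\xi$ satisfies*

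$$\int|\nabla p|^2d\mu\le C_\Omega M\big(\delta\|\xi\|^2+\delta^{-1}\|\nabla p\|^2\big).$$

*Proof.* All constants here depend only on $\Omega$. Let $B=B(x_B,\delta)$ with $x_B\in\Omega$, and let $F\in C_c^\infty(\Omega\cap2B)$. Let $\nu$ be a measure with $\nu(B(x,r))\le Mr^{d-1}$ for all radii.

*Step 1: the free-space potential.* Let $w$ be the Newtonian potential of $F$, so that

$$|\nabla w(x)|\lesssim\int|x-z|^{1-d}|F(z)|\,dz .$$

For $x\in4B$ we have $\int_{2B}|x-z|^{1/2-d}dz\lesssim\delta^{1/2}$. The Cauchy–Schwarz inequality gives

$$|\nabla w(x)|^2\lesssim\delta^{1/2}\int|x-z|^{3/2-d}F(z)^2\,dz .$$

Summation over dyadic annuli gives $\int_{4B}|x-z|^{3/2-d}d\nu(x)\lesssim M\delta^{1/2}$ for $z\in2B$.

Outside $4B$, we have $|\nabla w(x)|^2\lesssim\delta^d\|F\|^2|x-x_B|^{2-2d}$. The annulus of radius $2^m\delta$ contributes at most $CM\delta\,2^{m(1-d)}\|F\|^2$. Altogether,

$$\int|\nabla w|^2d\nu\lesssim M\delta\|F\|^2. \tag{A.1}$$

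*Step 2: the boundary correction.* Let $\bar w$ be the mean of $w$ over $\Omega$. Estimate (A.1) applies to surface measure on $\partial\Omega$ and to Lebesgue measure on $\Omega$. The trace and Poincaré inequalities thus give

$$\|w-\bar w\|^2_{H^1(\partial\Omega)}\lesssim\|\nabla w\|^2_{\partial\Omega}+\|\nabla w\|^2\lesssim\delta\|F\|^2 .$$

The function $w-\bar w-SF$ is harmonic with trace $w-\bar w$. The two results quoted above and (A.1) yield

$$\int_\Omega|\nabla SF|^2d\nu\lesssim M\delta\|F\|^2. \tag{A.2}$$

We use this for $\nu=\mu|_B$, which satisfies the growth bound for all radii. The map $S:L^2(\Omega)\to H^2_{\rm loc}(\Omega)$ is continuous. By density and Fatou's lemma, (A.2) therefore extends to all $F\in L^2(\Omega\cap2B)$.

*Step 3: localization.* Extend $p$ and $\xi$ by zero. Let $c$ be the mean of $p$ on $2B$ if $2B\subset\Omega$, and let $c=0$ otherwise. In the second case, $p$ vanishes on a fixed fraction of $4B$. In both cases,

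$$\|p-c\|_{2B}\lesssim\delta\|\nabla p\|_{4B}.$$

Choose $\chi\in C_c^\infty(2B)$ with $\chi=1$ on $B$ and $|\nabla^m\chi|\lesssim\delta^{-m}$ for $m\le2$. Then $\chi(p-c)=SF$, where

$$F=\chi\xi-2\nabla\chi\cdot\nabla p-(p-c)\Delta\chi .$$

By (A.2),

$$\int_B|\nabla p|^2d\mu\lesssim M\big(\delta\|\xi\|^2_{2B}+\delta^{-1}\|\nabla p\|^2_{4B}\big).$$

Sum over a cover of $\Omega$ by balls $B$ whose dilates $4B$ have bounded overlap. ∎

*Boundedness of $D$.* Every Lipschitz decomposition satisfies (3.3) with $H=1$ and some $K$. By Lemma A.1, $\partial_nS:L^2(\Omega)\to L^2(\Gamma)$ is bounded. Green's formula

$$a(w,S\xi)=(w,\xi)+([w],\partial_nS\xi)_\Gamma$$

holds when each $w_j$ is the restriction of a function in $C_c^\infty(\Omega)$. By density it holds on $W$. Taking $w=D\phi$ gives $(D\phi,\xi)=-(\phi,\partial_nS\xi)_\Gamma$, and hence $\kappa_\infty<\infty$.

A function in $L^2(\Gamma)$ that is orthogonal to all jumps $[\chi1_{\Omega_j}]$, $\chi\in C_c^\infty(\Omega)$, vanishes on every $\partial\Omega_j\cap\Omega$. Thus $Z=L^2(\Gamma)$ and $D^*=-\partial_nS$.

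*Upper bound.* Under (3.3), Lemma A.1 gives, for $0<\delta\le H$,

$$\|D^*\xi\|^2_\Gamma\lesssim\delta\|\xi\|^2+\delta^{-1}\|\nabla S\xi\|^2. \tag{A.3}$$

Young's inequality for $\alpha\le1$, and Poincaré's inequality for $\alpha>1$, give

$$\|\nabla S\xi\|^2=(\xi,S\xi)\lesssim\ell^2\big(\|\xi\|^2+\alpha^{-1}\|S\xi\|^2\big). \tag{A.4}$$

Hence $\kappa_\alpha\lesssim\delta+\ell^2/\delta$. Choose $\delta=\min\{H,\ell\}$.

*Lower bound.* Put $r=r_0\ell$ and $\Lambda=r^{d-1}(1+r/H)$. Fix $\chi\in C_c^\infty(B(0,3))$ with $\chi=1$ on $B(0,2)$, and define

$$p_i(x)=(x-x_0)_i\,\chi\big((x-x_0)/r\big),\qquad i=1,\dots,d. \tag{A.5}$$

Since $r^4\le\alpha$, we have $\|\Delta p_i\|^2+\alpha^{-1}\|p_i\|^2\lesssim r^{d-2}$. On $\Gamma\cap B(x_0,r)$ we have $\sum_i|\partial_np_i|^2=1$. Taking $\xi=-\Delta p_i$ in (3.2) and using (3.4) gives

$$\kappa_\alpha\gtrsim\Lambda r^{2-d}\gtrsim\ell+\ell^2/H .\qquad∎$$

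## Appendix B. Proof of Theorem 3.1 for finite elements

Here $S$ and $D$ are the discrete operators, and $\kappa_\infty<\infty$ by finite dimensionality. For $z\in W$, the difference $D[z]-z$ lies in $V$. Therefore

$$(D[z],\xi)=(z,\xi)-a(z,S\xi). \tag{B.1}$$

We estimate the right-hand side on a layer of width $h$, as is done for boundary fluxes in [13]. Let $\Gamma_h$ be the union of the elements that touch an interface face. Counting elements and faces gives

$$|\Gamma_h\cap B(x,r)|\lesssim h\,|\Gamma\cap B(x,3r)|\qquad(r\ge h). \tag{B.2}$$

*Step 1: lifting a jump.* We use nodal averaging, as in [16]. Given $\phi=[w]$, subtract from $w$ the function in $V$ whose interior nodal values are the averages of those of $w$. Call the result $z$.

Since $\Omega$ is Lipschitz, the elements around a node are connected through faces containing that node. For a boundary node, one of these elements has a face in $\partial\Omega$ containing it. Each nodal value of $z$ is therefore bounded by the sum of the moduli of the jumps at that node. By scaling,

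$$[z]=\phi,\qquad\operatorname{supp}z\subset\Gamma_h,\qquad h^{-1}\|z\|^2+h\,a(z,z)\lesssim\|\phi\|^2_\Gamma .$$

With $p_h=S\xi$, identity (B.1) yields

$$\|D^*\xi\|_\Gamma^2\lesssim h\|\xi\|^2+h^{-1}\|\nabla p_h\|^2_{\Gamma_h}. \tag{B.3}$$

*Step 2: upper bound.* Let $p\in H_0^1(\Omega)$ solve $-\Delta p=\xi$. For $h\le\delta\le H$, put

$$Q=\delta\|\xi\|^2+\delta^{-1}\|\nabla p\|^2,\qquad A_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<t\}.$$

By (B.2), (3.3) and the Lipschitz property of $\Omega$, the measure $h^{-1}(1_{\Gamma_h}+1_{A_{4h}})\,dx$ satisfies the hypothesis of Lemma A.1 with $M\lesssim1$. Thus

$$\|\nabla p\|^2_{\Gamma_h}+\|\nabla p\|^2_{A_{4h}}\lesssim hQ. \tag{B.4}$$

Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega\setminus A_{2h}$ and $|\nabla^m\chi|\lesssim h^{-m}$ for $m\le2$. Poincaré's inequality on boundary balls gives $\|p\|_{A_{2h}}\lesssim h\|\nabla p\|_{A_{4h}}$. Consequently,

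$$\|\nabla((1-\chi)p)\|\lesssim\|\nabla p\|_{A_{4h}},\qquad\|\nabla^2(\chi p)\|=\|\Delta(\chi p)\|\lesssim\|\xi\|+h^{-1}\|\nabla p\|_{A_{4h}}.$$

The Scott–Zhang operator $I_h:H^1_0(\Omega)\to V$ satisfies [21]

$$\|v-I_hv\|+h\|\nabla(v-I_hv)\|\lesssim h^m\|\nabla^mv\|,\qquad v\in H^m\cap H_0^1,\quad m=1,2.$$

Céa's lemma with the competitor $I_h(\chi p)$ now gives

$$\|\nabla(p-p_h)\|^2\lesssim h^2\|\xi\|^2+\|\nabla p\|^2_{A_{4h}}\lesssim hQ .$$

Together with (B.3) and (B.4), this shows $\|D^*\xi\|_\Gamma^2\lesssim Q$. Moreover,

$$\|\nabla p\|^2=(\xi,p-I_hp)+a(p_h,I_hp)\lesssim\big(h\|\xi\|+\|\nabla p_h\|\big)\|\nabla p\| .$$

Hence (A.3) holds for the discrete operators when $h\le\delta\le H$. Estimate (A.4) holds unchanged. The choice $\delta=\min\{H,\max\{h,\ell\}\}$ gives $\kappa_\alpha\lesssim h+\ell+\ell^2/H$.

*Step 3: lower bound.* The inverse inequality $\|[y]\|_\Gamma^2\lesssim h^{-1}\|y\|^2$ on $W$ and (3.1) give $\kappa_\alpha\gtrsim h$. This suffices when $r=r_0\ell\le2h$, because then $\ell+\ell^2/H\lesssim h$.

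Assume $r>2h$. Let $\pi_i\in V$ be the nodal interpolant of $p_i$ in (A.5), and define $\xi_i\in V$ by $S\xi_i=\pi_i$. Interpolation and inverse estimates give

$$\|\xi_i\|\lesssim\|\Delta p_i\|+h^{-1}\|\nabla(p_i-\pi_i)\|\lesssim r^{d/2-1},\qquad\alpha^{-1/2}\|\pi_i\|\lesssim r^{d/2-1}.$$

For each mesh vertex $b\in B(x_0,r+h)\cap\partial\Omega_j$, let $N_b$ be its lowest-order hat function, and put

$$m_{bj}=\int_{\Omega_j}\nabla N_b=\int_{\partial\Omega_j}N_b\,n_j,$$

where $n_j$ is the outer normal. Near $b$, the boundary $\partial\Omega_j$ is a Lipschitz graph. The normals of its faces through $b$ therefore have a uniformly positive component in one common direction. It follows that $|m_{bj}|\gtrsim\int_{\partial\Omega_j}N_b$.

Define

$$z_i=\sum_{b,j}\operatorname{sign}\big((m_{bj})_i\big)\,N_b1_{\Omega_j}\in W .$$

Then $|z_i|\le1$. Its support consists of elements of $\Gamma_h$ inside $B(x_0,2r)$, on which $\pi_i=(x-x_0)_i$. Covering by balls of radius $\min\{r,H\}$ and using (3.3) gives $|\Gamma\cap B(x_0,6r)|\lesssim\Lambda$. With (B.2), we obtain

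$$\|[z_i]\|^2_\Gamma\lesssim\Lambda,\qquad\|z_i\|^2\lesssim h\Lambda .$$

The selected hat functions sum to one on $\partial\Omega_j\cap B(x_0,r)$. Hence (3.4), (B.1) and (3.2) give

$$\Lambda\lesssim\sum_{b,j}|m_{bj}|\le\sum_ia(z_i,\pi_i)=\sum_i\big((z_i,\xi_i)-(D[z_i],\xi_i)\big)\lesssim\big(\sqrt h+\sqrt{\kappa_\alpha}\big)\Lambda^{1/2}r^{d/2-1}.$$

Thus $h+\kappa_\alpha\gtrsim\Lambda r^{2-d}\gtrsim\ell+\ell^2/H$. Together with $\kappa_\alpha\gtrsim h$, this completes the proof. ∎

## References

[1] H. Antil, K. L. A. Kirk and U. Rakhimov. A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

[2] T. Apel, S. Nicaise and J. Pfefferer. Discretization of the Poisson equation with non-smooth data and emphasis on non-convex domains. arXiv:1505.01229, 2015.

[3] M. Berggren. Approximations of very weak solutions to boundary-value problems. *SIAM J. Numer. Anal.*, 42:860–877, 2004.

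[4] A. Bounaim. *Méthodes de décomposition de domaine: Application à la résolution de problèmes de contrôle optimal*. PhD thesis, Grenoble, 1999.

[5] P.-H. Cocquet and M. J. Gander. Decompose-then-optimize versus optimize-then-decompose for the Poisson problem in minimization form. Preprint for the DD28 proceedings.

[6] P.-H. Cocquet, M. J. Gander and A. Vieira. Decompose-then-optimize: a new approach to design domain decomposition methods for optimal control problems. Preprint.

[7] A. R. Conn, N. Gould, A. Sartenaer and Ph. L. Toint. Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints. *SIAM J. Optim.*, 6:674–703, 1996.

[8] M. Fortin and R. Glowinski. *Augmented Lagrangian Methods*. North-Holland, 1983.

[9] M. J. Gander and G. Leugering. Nonoverlapping domain decomposition of parabolic optimal control problems revisited: decompose-then-optimize versus optimize-then-decompose. Preprint for the DD28 proceedings.

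[10] W. Gong, F. Kwok and Z. Tan. Convergence analysis of the Schwarz alternating method for unconstrained elliptic optimal control problems. arXiv:2201.00974, 2022.

[11] M. Gunzburger and J. Lee. A domain decomposition method for optimization problems for partial differential equations. *Comput. Math. Appl.*, 40:177–192, 2000.

[12] M. R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.*, 4:303–320, 1969.

[13] T. Horger, J. M. Melenk and B. Wohlmuth. On optimal $L^2$- and surface flux convergence in FEM (extended version). arXiv:1501.03003, 2015.

[14] D. Jerison and C. E. Kenig. The Neumann problem on Lipschitz domains. *Bull. Amer. Math. Soc.*, 4:203–207, 1981.

[15] C. Kanzow, D. Steck and D. Wachsmuth. An augmented Lagrangian method for optimization problems in Banach spaces. *SIAM J. Control Optim.*, 56:272–291, 2018.

[16] O. A. Karakashian and F. Pascal. A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems. *SIAM J. Numer. Anal.*, 41:2374–2399, 2003.

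[17] S. Liu and J. Zhang. Convergence analysis of a balancing domain decomposition method for an elliptic optimal control problem with HDG discretizations. arXiv:2508.13997, 2025.

[18] D. Mitrea. The method of layer potentials for non-smooth domains with arbitrary topology. *Integral Equations Operator Theory*, 29:320–338, 1997.

[19] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In *Optimization*, pages 283–298. Academic Press, 1969.

[20] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1:97–116, 1976.

[21] L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, 54:483–493, 1990.

[22] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

[23] G. Verchota. Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains. *J. Funct. Anal.*, 59:572–611, 1984.
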